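# A Sharp Threshold for the Synergy Between Label Noise and Learning Rate Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise and a large initial learning rate both help neural networks generalize, but little is known about how they interact. Wei, Ren and Du [15] study a two-layer ReLU network on a distribution with one linear and one nonlinear feature. They state that the two techniques together give test error $\tilde O(p^{3/2})$, while either one alone gives $\Omega(p)$, where $p$ is the fraction of points carrying only the linear feature. On the same distribution and network, we prove a classification error of $\tilde O(p^2)$. Our schedule starts from a larger learning rate $\eta_1$ and lowers the flipping probability $\delta$ when it anneals. For small $\delta$, it beats $\Omega(p)$ exactly when $\eta_1\sqrt\delta$ exceeds $p$, up to logarithmic factors. Without label noise, it has error $\Omega(p)$ at every batch size. We also show that the schedule had to change: on sufficiently wide networks, the one in [15] has error $\Omega(p)$.

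## 1. Introduction

When several features predict the label, the order in which a network learns them can determine its test error. A feature that is learned early reduces the loss on every example containing it, and those examples then teach the network little about their other features [9, 12]. We study how label noise and the learning rate control this effect.

Label noise is known to favor flat minimizers [3] and sparse solutions [6]. More recent work shows that it prevents memorization at low signal-to-noise ratio [7], and describes its dynamics in two-layer linear networks [17]. Closest in spirit to our mechanism is the work of Puli et al. [13], who reduce reliance on a shortcut feature with losses that penalize large margins. These results do not give a joint threshold in the noise level and the learning rate.

On the learning rate side, Li, Wei and Ma [9] introduced the distribution used here. For gradient descent with Gaussian noise and weight decay, they proved an $\tilde O(p^{3/2})$ versus $\Omega(p)$ separation between annealed and small learning rates. Large learning rates also help in convex problems [11], in learning weak features [10], and against spurious correlations [1]. Convergence with large steps on the logistic loss is analyzed in [4, 16], and we use the split comparator of Wu et al. [16]. Wei, Ren and Du [15] replaced the Gaussian noise of [9] by label flips, dropped weight decay, and stated the same separation. We know of no stronger published statement for label noise in this model.

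In this work, we improve the classification error to $\tilde O(p^2)$ and identify the learning rate at which the benefit begins. We also isolate the role of label noise. The full-batch baseline of [15] removes sampling noise together with the flips, whereas our lower bound holds at every batch size.

Our algorithm differs from that of [15] in three ways:

- The initial learning rate is larger.
- The flipping probability drops at annealing time, as it does in the experiments of [6].
- The loss criteria for annealing and stopping are different.

Some change is necessary, since Corollary 8 gives a counterexample to [15, Theorem 4] under its stated assumptions.

## 2. Preliminaries

**Data Distribution.** We use the distribution of [9, 15]. The label $y$ is uniform on $\{\pm1\}$, and $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$. With probability $p$ we have $x_2=0$, and with probability $q$ we have $x_1=0$. Otherwise both features are present and independent given $y$, and we call the point *mixed*.

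When present, the linear feature $\mathcal P$ is given by
$$yx_1=\frac{\xi w^\star+\omega}{\sqrt d},\qquad \xi\sim1+|\mathcal N(0,1)|,\qquad \omega\sim\mathcal N(0,I-w^\star w^{\star\top}),$$
where $w^\star$ is a unit vector and $y,\xi,\omega$ are independent.

The nonlinear feature $\mathcal Q$ is $x_2=\alpha z_j$, with $\alpha$ uniform on $[0,1]$. The direction is $z_0=z$ if $y=1$, and $z_{\pm1}=z\pm\zeta$ with a fair sign if $y=-1$. Here $|z|=1$, $|\zeta|=r$ and $z\perp\zeta$. We set $\xi=0$ or $\alpha=0$ when the corresponding feature is absent.

The sample $(x^{(i)},y_i)_{i\le N}$ is i.i.d. We write $\mathcal M_1$ and $\mathcal M_2$ for the indices with $x_1^{(i)}\ne0$ and $x_2^{(i)}\ne0$, and $\bar{\mathcal M}_1,\bar{\mathcal M}_2$ for their complements.

**Parameterization.** As in [9] and [15, Appendix C], each feature has its own block of neurons:
$$f(x)=\sum_{l=1}^m u_l\langle W_l,x_1\rangle_++\sum_{l=1}^m v_l\langle V_l,x_2\rangle_+ .$$
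The weights $u_l,v_l$ are independent, uniform on $\{\pm m^{-1/2}\}$, and fixed. We train $U=(W,V)$ from i.i.d. $\mathcal N(0,\sigma_0^2)$ entries. Counting $m$ per block only rescales learning rates and $\sigma_0$ by constants.

**Loss Function.** Let $\ell(v)=\log(1+e^{-v})$. The test loss is $L(f)=\mathbb E\,\ell(yf(x))$, and the classification error is $\mathrm{err}(f)=\mathbb P(yf(x)\le0)$. The training loss is $\hat L$, and $\hat L_S$ is its average over a subset $S$. At flipping probability $\delta$, the *smoothed loss* is
$$\bar L=\hat{\mathbb E}\big[(1-\delta)\ell(yf(x))+\delta\,\ell(-yf(x))\big].$$

**Additional Notations.** Hats denote sample averages, $|\cdot|$ is the Euclidean norm, and $\Lambda=\log d$. Constants $c,C>0$ depend only on $q$, and $d$ is sufficiently large. The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" means with probability $1-O(d^{-10})$ over the sample, initialization and training.

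## 3. Main Results

### 3.1. Training Algorithms

At step $t$, the batch $I_t$ is either the whole sample or a list of independent uniform indices. Each entry receives a fresh flip $b_i\sim\mathrm{Bernoulli}(\delta(t))$, where $\delta(t)\le1/2$, and
$$U_{t+1}=U_t-\frac{\eta(t)}{|I_t|}\sum_{i\in I_t}\nabla_U\,\ell\big((1-2b_i)y_if_t(x^{(i)})\big).\tag{1}$$
The batch size, $\eta(t)$ and $\delta(t)$ may depend on the sample and the past. We write $\tau_t=\sum_{s<t}\eta(s)$, and $\bar L_t$ for the smoothed loss of $f_t$ at flipping probability $\delta(t)$.

**Label noise SGD (LNSGD).** The batch size is one. Set $\epsilon_1=\Lambda^{10}\sqrt\delta$ and $\epsilon_2=p\sqrt\delta$.

1. Use learning rate $\eta_1$ and flipping probability $\delta$ until the first step $T_1\ge N$ with $\bar L_{T_1}\le\epsilon_1$.
2. Switch to $\eta_2$ and $\delta_2$. Stop as soon as $\hat L\le30\epsilon_1$ and $\hat L_{\bar{\mathcal M}_1}\le\epsilon_2$.

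We call this **LNSGD-LS** when $\eta_1$ is large, and **LNSGD-S** when it is small. The latter allows $\eta_1=\eta_2$.

**Full batch GD (FBGD-LS).** We keep the same learning rates and thresholds, use the full batch, and never flip a label. In this case $\bar L_t=\hat L(f_t)$.

### 3.2. Assumptions

**Assumption 1 (Overparameterization).** $\sigma_0\le d^{-22}$ and $m\ge d^{40}/\sigma_0^2$.

**Assumption 2 (Data Generation).** $r=d^{-3/4}$, $q\in(0,1)$ is constant, and $p=d/(2N)$ lies in $[\frac12d^{-1/24},\Lambda^{-25}]$.

The assumptions of [15] already force this lower limit on $p$. The upper limit excludes only values for which $\tilde O(p^{3/2})$ and $\tilde O(p)$ coincide.

**Assumption 3 (Hyperparameters).** In the two-phase schedule, $d^{-1/7}\le\delta\le p/\Lambda^{10}$, $0\le\delta_2\le1/d$, $0<\eta_2\le\min(1,\eta_1)$, and
$$\lambda:=\eta_1\sqrt\delta\le1 .$$

The quantity $\lambda$ is the scale of the standard deviation that label noise adds to one update. We have not optimized the exponents.

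### 3.3. Main Theorems

**Theorem 4 (LNSGD-LS).** *Suppose $\lambda\ge p\Lambda^{25}$ and $\delta\le p\lambda/\Lambda^{10}$. With high probability, LNSGD anneals within $d/\delta$ steps, stops, and returns a network with*
$$\mathrm{err}(f)=\tilde O(p^2/\lambda),\qquad L(f)=\tilde O(p^2/\sqrt\delta).$$
*In particular, $\eta_1=\delta^{-1/2}$ gives $\mathrm{err}(f)=\tilde O(p^2)$ for every admissible $\delta$.*

Say that $f$ *underfits* $\mathcal P$ if both of the following hold: $L(f)\ge cp$, and either $\hat L(f)\ge p/4$ or $\mathrm{err}(f)\ge cp$.

**Theorem 5 (LNSGD-S).** *Suppose $\lambda\le p\min(1,p/\sqrt\delta)/\Lambda^{25}$. With high probability, LNSGD stops and all of its iterates underfit $\mathcal P$.*

**Theorem 6 (FBGD-LS and other runs with little noise).** *Consider any run of (1) with $\eta(t)\le d^{1/14}$. With high probability, $f_t$ underfits $\mathcal P$ at every step for which*
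$$\tau_t\le d^{4/3}\qquad\text{and}\qquad\sum_{s<t}\eta(s)\delta(s)\le pd/\Lambda^6 .$$
*With high probability, FBGD-LS stops within this range. So does its noise-free analogue at any batch size.*

Taking $\delta=p/\Lambda^{10}$ and $\lambda=1$ gives error $\tilde O(p^2)$ together with test loss $\tilde O(p^{3/2})$, while both baselines have test loss $\Omega(p)$ throughout training. For smaller $\delta$, the theorems locate the transition in classification error.

**Corollary 7 (Threshold).** *Let $\delta\le p^2/\Lambda^{22}$. With high probability, the schedule stops at training loss $o(p)$, and*
$$\mathrm{err}(f)=\begin{cases}\tilde O(p^2/\lambda)&\text{for LNSGD with }\lambda\ge p\Lambda^{25},\\ \Omega(p)&\text{for LNSGD with }\lambda\le p\Lambda^{-25},\\ \Omega(p)&\text{without label noise, at any batch size.}\end{cases}$$

**Corollary 8 (The schedule of [15]).** *Run (1) with $\eta(t)\le1$, $\sum_t\eta(t)=\infty$ and $\delta(t)\le d^{-1/7}$. Stop when $\hat L\le\epsilon$ first holds, where $d^{-1/16}\le\epsilon\le p/\Lambda^9$. With high probability, the run stops and $\mathrm{err}(f)=\Omega(p)$.*

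In [15], the learning rates are $o(1)$ and the stopping level lies between $d^{-1/16}$ and $O(p^{3/2})$. So Corollary 8 contradicts [15, Theorem 4], for example at $p=d^{-1/30}$. The proof there uses an upper bound on $\sigma_0\sqrt m$ that is absent from its assumptions. We make no claim about those narrower networks, and the theorems of [9] are unaffected.

## 4. Discussion and Future Work

The two techniques act on different parts of the network. Label noise limits the scale of the nonlinear feature to $\tilde O(\delta^{-1/2})$ at annealing time, while the learning rate sets the scale of the linear feature to about $\eta_1$. Their ratio $\lambda$ is the fraction of mixed points on which the linear feature still matters. It is learned once $\lambda N$ exceeds $d$.

Several questions remain open. We improve the rate for classification error, but our best test loss is still $\tilde O(p^{3/2})$. We do not know whether $p^2$ is optimal for this algorithm, or whether it can be reached without lowering the flipping probability. Our lower bounds also do not cover arbitrarily long noisy training at a small learning rate.

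## Appendix A. Additional Notations

Since $\ell(-v)=\ell(v)+v$, the loss used in (1) is $\ell(v)+b_iv$ at $v=y_if_t(x^{(i)})$. Its derivative is $-(s_i-b_i)$, where $s_i=1/(1+e^v)$.

Start counters $a_i^\pm$ at zero. Whenever $i$ occurs in $I_t$, add $\eta(t)s_i/|I_t|$ to $a_i^+$ and $\eta(t)b_i/|I_t|$ to $a_i^-$. Put
$$a=(a_i^+-a_i^-)_{i\in\mathcal M_1},\qquad B=\sum_{i\le N}a_i^- .$$
We omit the time index when it is clear.

The tangent kernel [8] of one block is
$$k(v,v')=\langle v,v'\rangle\frac{\pi-\angle(v,v')}{2\pi}=\frac{\langle v,v'\rangle}4+k_e(v,v'),\qquad k_e(v,v')=\frac{\langle v,v'\rangle}{2\pi}\arcsin\frac{\langle v,v'\rangle}{|v||v'|}.$$
The power series of $\arcsin$ shows that $k_e$ is positive semidefinite.

Let $\mathcal H$ be the direct sum of two copies of the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. An element $F=(h,g)$ acts by $F(x)=h(x_1)+g(x_2)$. Define the *surrogate*
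$$F_t=\sum_i(a_i^+-a_i^-)\phi_i,\qquad\phi_i=y_i\big(k(x_1^{(i)},\cdot),\,k(x_2^{(i)},\cdot)\big).$$
Its coefficients come from the actual network, so we never compare two trajectories.

The margin of $F$ is $yF(x)=\rho+\alpha G$. Here $\rho=yh(x_1)$, and $G$ is $G_0=g(z_0)$ or $G_{\pm1}=-g(z_{\pm1})$, according to the direction of $x_2$.

With $n=d-1$ and sums over $\mathcal M_1$, put
$$w=\frac14\sum a_iy_ix_1^{(i)},\quad \mu=\frac{\sum a_i\xi_i}{4d},\quad\nu=\frac{|\sum a_i\omega_i|}{4d},\quad\beta=\frac{\sum a_iy_i}{2\pi n}.$$
We approximate $\rho$ by $\rho^\circ=y(\langle w,x_1\rangle+\beta)$. The symbols $\mathbb P_{\mathcal P}$ and $\mathbb E_{\mathcal P}$ refer to a fresh pair $(x_1,y)$ with $x_1\neq0$. For such a pair,
$$\rho^\circ=\mu\xi+\nu Z+y\beta,$$
where $Z$ is standard normal and independent of $(y,\xi)$.

## Appendix B. Outline of Algorithm Analyses

For Theorem 4, the first $N$ steps bring the linear predictor to scale about $\eta_1$ (Lemma 16). At annealing time, the smoothed loss bounds both the training error and $|G_j|$. The linear predictor must therefore be nearly correct on mixed points with $\alpha\lesssim\lambda$. Since $\alpha$ is independent of $x_1$, it is nearly correct on all of $\mathcal P$ (Lemma 17). The second phase raises every $G_j$ while hardly moving this predictor (Lemma 18).

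For the lower bounds, we follow the idea of [9] that fewer than $d$ examples cannot determine $w^\star$. A single inner product shows that, with little label noise, almost all of the coefficient mass lies on such a set (Lemma 19).

## Appendix C. Toolbox of Lemmas and Concentrations

If $Y_s\in[0,M]$ are adapted, with conditional means $\bar Y_s$, then with high probability, for all $t$,
$$\tfrac12\sum_{s<t}\bar Y_s-20M\Lambda\ \le\ \sum_{s<t}Y_s\ \le\ \tfrac32\sum_{s<t}\bar Y_s+20M\Lambda.\tag{2}$$
This is Ville's inequality for the supermartingales $\exp\big(\sum_{s<t}[\theta Y_s-(e^\theta-1)\bar Y_s]/M\big)$ with $\theta=-1$ and $\theta=\frac12$.

All lemmas below hold with high probability. We use each a bounded number of times and work on the intersection of the events.

### C.1. The Sample and the Kernel

Let $S=\{i\in\mathcal M_1:\alpha_i\le p/4\}$ and $S^c=\mathcal M_1\setminus S$. Note that $\bar{\mathcal M}_2\subset S$.

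**Lemma 9.**

*(a) For distinct $i,j\in\mathcal M_1$, we have $\xi_i\le\Lambda$, $\big||\omega_i|^2-d\big|\le\Lambda\sqrt d$, $|\langle\omega_i,\omega_j\rangle|\le\Lambda\sqrt d$, and $|\langle\omega_j,\sum_{l\in\bar{\mathcal M}_2}\omega_l\rangle|\le\Lambda d$.*

*(b) $\hat{\mathbb E}\xi\le C$, $\ d/3\le|\bar{\mathcal M}_2|\le|S|\le3d/4$, and $\sum_S\xi_i^2\le Cd$.*

*(c) For all $1\le\Gamma\le\sqrt d$, we have $\hat{\mathbb E}[\ell(\alpha\Gamma)\mathbf 1_{\mathcal M_2}]\le C/\Gamma$. For each $j$, at least $cN/\Gamma$ points of $\bar{\mathcal M}_1$ have direction $z_j$ and $\alpha\Gamma\in[\frac12,1]$.*

*(d) Simultaneously for all $w,\beta,(G_j)$ and $v\in\mathbb R$, the event $E=\{x_1\ne0,\ \rho^\circ+\alpha G\le v\}$ satisfies*
$$\hat{\mathbb P}(E)\le2\mathbb P(E)+Cp\Lambda,\qquad\mathbb P(E)\le2\hat{\mathbb P}(E)+Cp\Lambda.$$

**Proof.** Parts (a) and (b) follow from Gaussian tails, Bernstein's inequality and a union bound, using $\mathbb E|\bar{\mathcal M}_2|=d/2$ and $\mathbb E|S|\le5d/8$.

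For (c), Chernoff bounds on a geometric grid give the count, and also give $\hat{\mathbb P}(0<\alpha\le v)\le Cv$ for all $v\ge d^{-1/2}$. The average loss is then at most $\sum_{l\ge1}e^{1-l}Cl/\Gamma$.

The events in (d) are halfspaces in $d+4$ fixed features, intersected with a fixed set. Their VC dimension is at most $d+5$. The relative VC inequalities [2, Theorem 5.1] give both bounds with additive term $Cd\log N/N$. ∎

**Lemma 10.** *For all $x$ and all $t$ with $\tau_t\le d^2$, we have $|f_t(x)-F_t(x)|\le d^{-10}(|x_1|+|x_2|)$.*

**Proof.** By homogeneity, it suffices to treat one block and a unit input $v$. Rademacher contraction bounds the expected supremum of the initial output by $2\sigma_0\sqrt d$. By Markov's inequality, that supremum is at most $d^{-11}$ with high probability.

Each neuron moves by at most $R=2d^2/\sqrt m$. Put $\vartheta=R/\sigma_0+C\sqrt{d/m}=O(d^{-18})$. Slabs and intersections of two halfspaces have VC dimension $O(d)$. Hence, uniformly over unit $v,v'$:

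- at most a fraction $\vartheta$ of the neurons initially have $|\langle W_l,v\rangle|\le R$;
- the fraction initially active at both $v$ and $v'$ is within $\vartheta$ of $(\pi-\angle(v,v'))/(2\pi)$.

Only neurons of the first kind can change activation at $v$. Linearizing the output at initialization therefore costs $O(\vartheta R\sqrt m)=O(\vartheta d^2)$.

In the linearized output, an update on example $i$ contributes $\eta(t)(s_i-b_i)y_i\langle x_1^{(i)},v\rangle/|I_t|$, multiplied by the fraction of neurons initially active at $v$ and currently active at $x_1^{(i)}$. This fraction is within $2\vartheta$ of the one defining $k$. Summing over updates costs another $O(\vartheta d^2)$. ∎

We truncate every run before $\tau_t$ exceeds $d^2$. All stopping times below satisfy $\tau=O(d^{4/3})$, so the truncation is never reached.

**Lemma 11.** *For every coefficient vector $a$,*
$$\hat{\mathbb E}\big[(\rho-\rho^\circ)^2\mathbf 1_{\mathcal M_1}\big]+\mathbb E_{\mathcal P}(\rho-\rho^\circ)^2\le C|a|^2/N,\tag{3}$$
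$$|a|^2+d(\mu^2+\nu^2+\beta^2)\le C\|h\|^2.\tag{4}$$

**Proof.** Let $\Theta_i=\omega_i\omega_i^\top/|\omega_i|^2-I/n$, viewed as a matrix on $w^{\star\perp}$. By Lemma 9(a) and $v\arcsin v=v^2+O(v^4)$, for $i\ne j$,
$$k_e(x_1^{(i)},x_1^{(j)})=\frac1{2\pi}\Big(\frac1n+\langle\Theta_i,\Theta_j\rangle\Big)+O(\Lambda^3d^{-3/2}).\tag{5}$$
We have $\|\Theta_i\|_F\le1$. The fourth moments of the sphere give $\mathbb E\langle M,\Theta_i\rangle^2\le2\|M\|_F^2/n^2$ for every $M$.

The matrix Chernoff bound [14] states that independent positive semidefinite matrices $Y_i$ of dimension $n^2$, with $\|Y_i\|\le1$ and $\|\sum\mathbb EY_i\|\le m_0$, satisfy $\mathbb P(\|\sum Y_i\|\ge v)\le n^2(em_0/v)^v$ for $v\ge em_0$. Take $Y_i=\Theta_i\otimes\Theta_i$, $m_0=d^{-1/2}\ge2N/n^2$ and $v=24$. It follows that the Gram matrix of the $\Theta_i$ has norm at most $24$.

Let $K_e$ be the Gram matrix of $k_e$ on $\mathcal M_1$. Its diagonal is bounded, and $N\Lambda^3d^{-3/2}=o(1)$. So (5) gives
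$$\|K_e-\mathbf 1\mathbf 1^\top/(2\pi n)\|\le C.\tag{6}$$
Applying this matrix to $\tilde a=(a_iy_i)_i$ proves the empirical half of (3).

For a fresh point, (5) holds outside an event of probability $e^{-c\Lambda^2}$, and its remainder is always $O(1+|x_1|)$. Thus (5) also holds in $L^2$, and
$$\mathbb E_{\mathcal P}(\rho-\rho^\circ)^2\le\frac C{n^2}\Big\|\sum\tilde a_i\Theta_i\Big\|_F^2+\frac{C\Lambda^6\|a\|_1^2}{d^3}\le\frac{C|a|^2}N .$$

For (4), note that $\|h\|^2=4d(\mu^2+\nu^2)+\tilde a^\top K_e\tilde a$. Each term of $v\arcsin v=v^2+v^4/6+\cdots$ contributes a positive semidefinite matrix. The matrix of fourth powers of the cosines has unit diagonal and off-diagonal row sums $O(N\Lambda^4/d^2)=o(1)$. Hence $K_e\succeq cI$, which bounds $|a|^2$. Finally, (6) gives $2\pi n\beta^2\le\tilde a^\top K_e\tilde a+C|a|^2$. ∎

Call $a$ *concentrated* if $\|a_{S^c}\|_1\le\sqrt d\,|a|/\Lambda$.

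**Lemma 12.** *Every concentrated $a$ satisfies $\nu\ge c|a|/\sqrt d$ and $|\mu|+|\beta|\le C\nu$. Moreover, for each label,*
$$\mathbb P_{\mathcal P}(\rho\le-\nu,\ |x_1|\le2\mid y)\ge c .$$

**Proof.** Gordon's theorem [5] states that if $\Omega$ is a standard Gaussian matrix with $n$ rows and $T$ is a set of unit vectors with Gaussian width $\mathsf w(T)$, then $\min_{a\in T}|\Omega a|\ge\sqrt{n-1}-\mathsf w(T)-v$ with probability at least $1-e^{-v^2/2}$.

The concentrated unit vectors have width at most $\sqrt{|S|}+C\sqrt{d/\Lambda}\le0.9\sqrt d$. Since $S$ is independent of the $\omega_i$, this proves the bound on $\nu$. Next,
$$\sum|a_i|\xi_i\le|a|\Big(\sum_S\xi_i^2\Big)^{1/2}+\Lambda\|a_{S^c}\|_1\le C\sqrt d\,|a|,$$
which bounds $\mu$ and $\beta$.

The last claim is trivial for $a=0$. Otherwise, $\mathbb P_{\mathcal P}(\rho^\circ\le-2\nu\mid y)\ge c$. By (3), $\mathbb P_{\mathcal P}(|\rho-\rho^\circ|>\nu\mid y)\le Cp=o(1)$. The event $|x_1|>2$ also has probability $o(1)$. ∎

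### C.2. Optimization with Large Steps

**Lemma 13.** *There are $\psi_1,\psi_2\in\mathcal H$ with $\langle\psi_1,\phi_i\rangle=\xi_i$, $\langle\psi_2,\phi_i\rangle=\alpha_i$, $\|\psi_1\|^2\le4d$ and $\|\psi_2\|^2\le C/r$.*

**Proof.** Take $\psi_1(x)=\sqrt d\langle w^\star,x_1\rangle$. The norm bound holds because $k$ dominates $\frac14\langle\cdot,\cdot\rangle$.

The activations of a Gaussian neuron on $(z_1,z_0,z_{-1})$ equal each of $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$ with probability at least $cr$. Their second-moment matrix therefore dominates $crI$. By the Schur product theorem, so does $(k(z_j,z_l))_{j,l}$. Let $\psi_2$ be the minimum-norm interpolant of the three labels in the second block. ∎

Put $\psi=\psi_1+\psi_2$. Then $\|\psi\|^2\le5d$ and $\langle\psi,\phi_i\rangle\ge|x^{(i)}|^2/2=\|\phi_i\|^2$. The next lemma adapts the argument of [16] to flipped labels. In Lemmas 14 and 15, the clock may be restarted at any stopping time.

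**Lemma 14.** *Suppose $\eta(t)\le\eta$. Fix $F^\star\in\mathcal H$ and $D\ge1+\eta\sqrt d+\|F^\star\|$ at time zero. Write $F_i^\star=\langle F^\star,\phi_i\rangle$, and let*
$$X_t=\|F_t-F^\star-\eta\psi/2\|^2,\qquad\kappa(t)=\hat{\mathbb E}\big[\ell(F_i^\star)+\delta(t)(|F_i^\star|+\eta\xi_i+\eta\alpha_i)\big]+d^{-9}.$$
*For every $t$ such that $\|F_s\|\le\Lambda D$ for all $s<t$,*
$$X_t+\sum_{s<t}\eta(s)\bar L_s\le X_0+3\sum_{s<t}\eta(s)\kappa(s)+C\Lambda^2\eta D.$$

**Proof.** Write $c_i=s_i-b_i$. Expanding the square and using Jensen's inequality gives
$$X_{t+1}-X_t\le\frac{\eta(t)}{|I_t|}\sum_{i\in I_t}\Big[2c_i\big(\langle F_t,\phi_i\rangle-F_i^\star\big)+\eta(\xi_i+\alpha_i)(c_i^2-c_i)\Big].$$
We have $c_i^2-c_i\le2b_i$. By Lemma 10 and the convexity of $\ell(v)+b_iv$, the bracket is at most
$$2\big[\ell(F_i^\star)+b_i(|F_i^\star|+\eta\xi_i+\eta\alpha_i)+d^{-9}\big]-2\ell\big((1-2b_i)y_if_t(x^{(i)})\big).$$
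The batch averages of these two terms have conditional means $2\kappa(t)$ and $2\bar L_t$. Both lie in $[0,C\Lambda D]$ while $\|F_t\|\le\Lambda D$. Sum over steps and apply (2) to each stopped sum. ∎

**Lemma 15.** *Let $d^{-1/8}\le\epsilon\le1/\Lambda$, $\eta(t)\le\eta$ and $\delta(t)\le c\min(\epsilon^2,\epsilon/\eta)$. Let $T$ be the first step $t\ge t_0$ with $\bar L_t\le\epsilon$, where $t_0$ and $\tau_{t_0}$ are fixed. Set $A=\Lambda$ if $\epsilon\le100p$, and $A=0$ otherwise. Put*
$$D^2=\|F_0\|^2+(A^2+\eta^2)d+\frac1{r\epsilon^2}+\epsilon\tau_{t_0}.$$
*Then $\|F_t\|\le CD$ and $\tau_t\le CD^2/\epsilon$ for all $t\le T$.*

**Proof.** Take $F^\star=A\psi_1+(C_1/\epsilon)\psi_2$. The set $\mathcal M_2$ contributes at most $C\epsilon/C_1$ to its training loss, by Lemma 9(c). The set $\bar{\mathcal M}_2$ contributes at most $1/d$ if $A=\Lambda$, and at most $2p\le\epsilon/50$ otherwise. Choosing $C_1$ large and then $c$ small gives $\kappa(t)\le\epsilon/6$.

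We have $\bar L_s>\epsilon$ for $t_0\le s<T$. Lemma 14, with a constant multiple of $D$, therefore gives $X_t+\epsilon\tau_t/2\le CD^2$. This implies $\|F_t\|\le CD$, so the norm hypothesis of that lemma holds by induction. ∎

We apply this to the two-phase schedule, with or without flips and at any batch size. The first phase has $\epsilon=\epsilon_1$ and $t_0=N$. Hence
$$\max_{t\le T_1}\|F_t\|\le CD_1,\qquad\tau_{T_1}\le\frac{CD_1^2}{\epsilon_1},\qquad D_1^2=(A^2+\eta_1^2)d+\frac1{r\epsilon_1^2}+\epsilon_1\eta_1N.\tag{7}$$
For the second phase, take $\epsilon=d^{-1/8}=o(\epsilon_2)$ and $t_0=0$. Since $\hat L\le2\bar L$, reaching this level implies both stopping conditions. As $\eta_1\le d^{1/14}$, the schedule stops, and throughout the run
$$\|F_t\|^2\le Cd^{8/7},\qquad\tau_t\le Cd^{8/7+1/8}\le d^{4/3}.\tag{8}$$

## Appendix D. Proof of Theorem 4 (LNSGD-LS)

### D.1. The First $N$ Steps

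The next lemma uses only Assumptions 1–3, so it also applies to LNSGD-S.

**Lemma 16.** *In LNSGD, $\sum_{i\in\mathcal M_1}a_i^+\ge\eta_1d/\Lambda^6$ at every step $t\ge N$.*

**Proof.** Let $\pi_t=\mathbb P(x_1\ne0,\ yf_t(x)\le1)$ for a fresh point, and let $\Pi_t=\sum_{s<t}\pi_s$. We first show that if $a$ is concentrated at step $t$, then
$$\pi_t\ge cp,\qquad\hat{\mathbb E}[s_i\mathbf 1_{\mathcal M_1}]\le C\Lambda\pi_t.\tag{9}$$

Put $\chi_j=\min(1,(1+\nu)/G_j)$ if $G_j>0$, and $\chi_j=1$ otherwise. Suppose $\rho\le-\nu$ and $|x_1|\le2$. If $x_2=0$, or if $x_2=\alpha z_j$ with $\alpha\le\chi_j/2$, the surrogate margin is at most $1/2$ and the network margin is at most $1$. Lemma 12 thus gives $\pi_t\ge c(p+\sum_j\chi_j)$.

In the other direction, $s_i\le\mathbf 1\{\rho_i+\alpha_iG\le\Lambda\}+2/d$. By (3) and Lemma 12, at most $Cd$ points of $\mathcal M_1$ have $|\rho-\rho^\circ|>\nu$. Lemma 9(d) now gives
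$$\hat{\mathbb E}[s_i\mathbf 1_{\mathcal M_1}]\le2\mathbb P(x_1\ne0,\ \rho^\circ+\alpha G\le\Lambda+\nu)+Cp\Lambda\le C\Lambda\Big(p+\sum_j\chi_j\Big).$$
The last step integrates over the uniform $\alpha$ and uses $\mathbb E_{\mathcal P}[|\rho^\circ|\mid y]\le C\nu$. This proves (9).

Let $H_t$ count the steps before $t$ that draw a previously unseen index in $\mathcal M_1$ with network margin at most $1$. Reveal each example only when it is first drawn. For $t\le N/2$, the next index is unseen with probability at least $1/2$, and its example is then independent of the past. So (2) gives
$$H_t\ge\Pi_t/4-C\Lambda.$$
Two more applications of (2), now conditional on the sample, show that the number of flips is $n_t\le2\delta t+C\Lambda$, and that
$$\frac1{\eta_1}\sum_{\mathcal M_1}a_i^+\le2\sum_{t'<t}\hat{\mathbb E}[s_i(t')\mathbf 1_{\mathcal M_1}]+C\Lambda .$$
Each index counted by $H_t$ and never flipped has $a_i\ge\eta_1/4$. Hence $|a|^2\ge\eta_1^2(H_t-n_t)/16$.

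We claim that $a$ is concentrated whenever $t\le N/2$ and $\Pi_t\le d/\Lambda^5$. Assume this at all earlier steps. Then $\Pi_t\ge cpt$ by (9), so $\delta t=o(\Pi_t)$. There are two cases.

- If $\Pi_t<\Lambda^2$, then $a$ has at most $t\le C\Lambda^2/p\le d/\Lambda^2$ nonzero entries.
- If $\Pi_t\ge\Lambda^2$, the bounds above give $\|a\|_1\le C\eta_1\Lambda\Pi_t$ and $|a|^2\ge c\eta_1^2\Pi_t$.

In both cases $\|a\|_1^2\le d|a|^2/\Lambda^2$, which proves the claim.

At $t=\lfloor N/2\rfloor$ we must therefore have $\Pi_t>d/\Lambda^5$. Otherwise the claim and (9) would give $\Pi_t\ge cpt\ge cd$, a contradiction. Consequently $\sum_{\mathcal M_1}a_i^+\ge\eta_1H_t/4\ge\eta_1d/\Lambda^6$, and this sum never decreases. ∎

### D.2. Phase 1: Learning $\mathcal P$

For the rest of this appendix, assume the hypotheses of Theorem 4 and set $\gamma=\eta_1/\Lambda^9$. Since $\eta_1^2=\lambda^2/\delta\ge\Lambda^{35}$, we have $\gamma\ge\Lambda^8$.

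**Lemma 17.** *We have $T_1\le d/\delta$. At step $T_1$, $\|F\|\le C\eta_1\sqrt d$ and $\mathbb P_{\mathcal P}(\rho^\circ\le2\gamma)\le C\Lambda^{37}p/\lambda$.*

**Proof.** The hypothesis on $\delta$ gives $\epsilon_1\eta_1N\le\eta_1^2d$. So $D_1^2\le C\eta_1^2d$ in (7). This proves the norm bound and gives $T_1\le C\lambda d/(\delta\Lambda^{10})$. By (2), $B\le C\eta_1d/\Lambda^{10}$.

We first bound the probability of a substantially negative margin. The smoothed loss of a margin $v$ is at least $\delta|v|$, and also at least $-v/2$. Thus $\bar L_{T_1}\le\epsilon_1$, Lemma 9(c) and Lemma 10 imply
$$\max_j|G_j|\le C\Lambda^{10}/\sqrt\delta,\qquad\hat{\mathbb P}(\rho+\alpha G\le-\gamma)\le C\epsilon_1/\gamma\le C\Lambda^9p.$$
By (3) and (4), the points of $\mathcal M_1$ with $|\rho-\rho^\circ|>\gamma$ form at most a fraction $C\Lambda^{18}p$ of the sample. Lemma 9(d) yields
$$\mathbb P(x_1\ne0,\ \rho^\circ+\alpha G\le-2\gamma)\le C\Lambda^{18}p.$$
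A mixed point with $\alpha\le c\lambda/\Lambda^{19}$ has $|\alpha G|\le\gamma$. Being such a point has probability $\Omega(\lambda/\Lambda^{19})$ and is independent of $(y,\xi,\omega)$. Hence
$$\mathbb P_{\mathcal P}(\rho^\circ\le-3\gamma)\le C\Lambda^{37}p/\lambda.\tag{10}$$

It remains to move the threshold from $-3\gamma$ to $2\gamma$. Put $\Sigma=\sum_{\mathcal M_1}a_i^+$. Lemma 16 gives $\Lambda B=o(\Sigma)$. We also have $4d\mu\ge\Sigma-\Lambda B$ and $2\pi n|\beta|\le\Sigma+B$. Since $\frac14-\frac1{2\pi}>\frac1{12}$,
$$\mu\xi+y\beta\ge\mu-|\beta|\ge\frac\Sigma{12d}\ge\frac{\Lambda^3\gamma}{12}.$$
If $\nu\le\Lambda\gamma$, then $\rho^\circ\le2\gamma$ forces $Z\le-\Lambda^2/13$, and we are done.

If $\nu>\Lambda\gamma$, the two thresholds differ by at most $5/\Lambda$ standard deviations of $\nu Z$. The normal distribution function satisfies
$$\Phi(v+5/\Lambda)\le C\Phi(v)+e^{-c\Lambda^2}\qquad\text{for all }v,$$
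because $(\log\Phi)'\le1+\Lambda$ on $[-\Lambda,\infty)$. Apply this conditionally on $(y,\xi)$ and use (10). ∎

### D.3. Phase 2: Learning $\mathcal Q$

**Lemma 18.** *When training stops, $\|F-F_{T_1}\|\le C\gamma\sqrt d/\Lambda^2$ and $\min_jG_j\ge c/\epsilon_2$.*

**Proof.** Restart the clock at $T_1$, and let $\tau^\star=\gamma^2d/(\Lambda^4\epsilon_1)$. Then $\epsilon_1\tau^\star\ge d$ and $\tau^\star\le d^{4/3}$.

Apply Lemma 14 with $F^\star=F_{T_1}$, $\eta=1$ and $D=C\eta_1\sqrt d$. The annealing condition gives $\hat{\mathbb E}\ell(F_i^\star)\le(1+o(1))\epsilon_1$ and $\hat{\mathbb E}|F_i^\star|\le2\epsilon_1/\delta$. As $\delta_2\le1/d$, it follows that $3\kappa(t)\le4\epsilon_1$. By induction, while $\tau_t\le\tau^\star+1$,
$$\|F_t-F^\star\|^2\le C\epsilon_1\tau^\star,\qquad\sum_{s<t}\eta_2\bar L_s\le7\epsilon_1\tau^\star.\tag{11}$$

Suppose training is still running at the first step $t$ with $\tau_t\ge\tau^\star$. By (11), steps with $\hat L>30\epsilon_1$ have total learning rate at most $\tau^\star/2$. So steps with $\hat L_{\bar{\mathcal M}_1}>\epsilon_2$ have total learning rate at least $\tau^\star/2$.

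At each of the latter steps, the first part of Lemma 9(c) shows that some $G_j\le C/\epsilon_2$. Its second part then gives $\hat{\mathbb E}[\alpha_is_i]\ge c\epsilon_2^2$. By (2) and $\epsilon_2^2\ge d^{-1/4}$,
$$\langle F_t-F^\star,\psi_2\rangle\ge c\epsilon_2^2\tau^\star-C\tau^\star/d-C\Lambda\ge c'\epsilon_2^2\tau^\star .$$
By (11) and Lemma 13, the left side is at most $C\sqrt{\epsilon_1\tau^\star/r}$. Thus $\tau^\star\le C\epsilon_1/(r\epsilon_2^4)$, which rearranges to
$$\lambda^2p^4d^{1/4}\le C\Lambda^{42}.$$
But the left side is at least $\Lambda^{50}p^6d^{1/4}\ge\Lambda^{50}/64$, a contradiction.

So training stops while (11) holds, which proves the first claim. The second follows from $\hat L_{\bar{\mathcal M}_1}\le\epsilon_2$ and the count in Lemma 9(c). ∎

### D.4. Proof of Theorem 4

Apply (4) to the change in $a$ during the second phase. By Lemma 18, the value of $\rho^\circ$ at a fresh point changes by at most $\gamma$, except with probability $e^{-c\Lambda^2}$. At the end of training we therefore have $\mathbb P_{\mathcal P}(\rho^\circ\le\gamma)=\tilde O(p/\lambda)$.

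We still have $\|h\|\le C\eta_1\sqrt d$, so $|\rho^\circ|\le C\eta_1(\xi+|Z|)$. Let $\rho^f=yf(x_1,0)$ be the margin of the network's first block. Truncating $\xi$ and $|Z|$ at $\Lambda$, and then using (3), (4) and Lemma 10, gives
$$J:=\mathbb E_{\mathcal P}(\gamma-\rho^f)_+^2=\tilde O(\eta_1^2p/\lambda).$$
By Lemmas 10 and 18, the second block has margin at least $c\alpha/\epsilon_2$. We now treat the three kinds of test points.

*Only $\mathcal Q$ is present.* There are no errors. The loss is at most $C\epsilon_2\le Cp^2/\sqrt\delta$.

*Only $\mathcal P$ is present.* The contribution to the error is at most $pJ/\gamma^2=\tilde O(p^2/\lambda)$. Since $\ell(v)\le e^{-\gamma/2}+2(\gamma-v)_+^2/\gamma$, the contribution to the loss is $\tilde O(p^2\eta_1/\lambda)=\tilde O(p^2/\sqrt\delta)$.

*Both are present.* An error requires $\alpha\le C\epsilon_2(-\rho^f)_+$. This has probability at most $C\epsilon_2J/\gamma=\tilde O(p^2)$. Integrating over $\alpha$ bounds the loss by
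$$C\epsilon_2\,\mathbb E_{\mathcal P}\int_{\rho^f}^\infty\ell(v)\,dv\le C\epsilon_2(e^{-\gamma/2}+J)=\tilde O(p^2\eta_1).$$

Since $\eta_1\le\delta^{-1/2}$, adding the three contributions proves the theorem. ∎

## Appendix E. Proof of Theorem 5 (LNSGD-S)

Put $\Xi=\|F\|/\sqrt r+B$.

**Lemma 19.** *If $\Xi\le p\max(\|a\|_1,\,d/\Lambda^3)/\Lambda^2$, then the network underfits $\mathcal P$.*

**Proof.** Suppose first that $\|a\|_1\ge d/\Lambda^3$. The identity $\langle F,\psi_2\rangle=\sum_i\alpha_i(a_i^+-a_i^-)$ gives
$$\frac p4\sum_{i\in S^c}a_i^+\le\|F\|\|\psi_2\|+B\le C\Xi .$$
Hence $\|a_{S^c}\|_1\le C\|a\|_1/\Lambda^2$. It follows that $\|a\|_1\le2\|a_S\|_1\le2\sqrt d\,|a|$, and so $a$ is concentrated.

Lemma 12 gives $\nu\ge c/\Lambda^3$. Together with Lemma 10, it shows that the network misclassifies a constant fraction of the points with $x_2=0$. Both the error and the test loss are at least $cp$.

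Now suppose that $\|a\|_1<d/\Lambda^3$. The law of $(x_1,y)$ is invariant under negation, and $k_e$ is even. Therefore $\mathbb E_{\mathcal P}\rho=\mu\,\mathbb E_{\mathcal P}\xi=o(1)$, and Jensen's inequality gives $L(f)\ge cp$.

By Lemma 9(a), for every $j\in\mathcal M_1$,
$$\Big|\sum_{i\in\bar{\mathcal M}_2}y_iy_jk(x_1^{(i)},x_1^{(j)})\Big|\le C\Lambda^2 .$$
The average surrogate margin on $\bar{\mathcal M}_2$ is thus $O(\Lambda^2\|a\|_1/d)=o(1)$. Jensen's inequality gives $\hat L\ge\frac{2p}3(\log2-o(1))\ge p/4$. ∎

**Proof of Theorem 5.** By (8), training stops and $\|F_t\|/\sqrt r\le Cd^{53/56}\le pd/\Lambda^{18}$. By (7),
$$\delta\tau_{T_1}\le C\Big(\frac{\delta A^2d}{\epsilon_1}+\frac{\delta\eta_1^2d}{\epsilon_1}+\frac\delta{r\epsilon_1^3}+\delta\eta_1N\Big).$$
We have $\delta/\epsilon_1=\epsilon_1/\Lambda^{20}$, and $A\ne0$ only if $\epsilon_1\le100p$. So the first term is $O(pd/\Lambda^{18})$. The other three are at most $\eta_1pd/\Lambda^{25}$, $d^{23/28}$ and $pd/\Lambda^{25}$, respectively.

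The second phase adds at most $\delta_2d^{4/3}\le d^{1/3}$ to $\sum\eta(s)\delta(s)$. By (2), throughout training,
$$\Xi\le C(1+\eta_1)pd/\Lambda^{18}.$$
For $t\le N$ we have $\delta\tau_t\le\delta\eta_1N$, so this holds without the factor $1+\eta_1$.

If $\eta_1\le1$ or $t\le N$, then $\Xi\le pd/\Lambda^5$. Otherwise, Lemma 16 gives $\|a\|_1\ge\eta_1d/\Lambda^6-B\ge\eta_1d/(2\Lambda^6)$, so $\Xi\le p\|a\|_1/\Lambda^2$. Lemma 19 applies in either case. ∎

## Appendix F. Proof of Theorem 6 (FBGD-LS) and the Corollaries

**Proof of Theorem 6.** Apply Lemma 14 with
$$\eta=d^{1/14},\qquad F^\star=\Lambda\psi_1+d^{1/5}\psi_2,\qquad D^2=Cpd^{6/5}.$$
This choice is admissible because $\|F^\star\|^2+\eta^2d\le Cd^{23/20}$ and $p\ge d^{-1/20}$. Lemma 9 gives $\kappa(t)\le Cd^{-1/5}+C\delta(t)d^{1/5}$.

By induction, $\|F_t\|^2\le Cpd^{6/5}$ at all steps covered by the theorem. By (2), $B\le2pd/\Lambda^6$ at those steps. Since $\sqrt p\ge d^{-1/48}/2$,
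$$\Xi\le C\sqrt p\,d^{39/40}+2pd/\Lambda^6\le pd/\Lambda^5 .$$
Lemma 19 proves the first assertion. The assertion about stopping is (8). ∎

**Proof of Corollary 7.** The schedule stops by (8), with $\hat L\le30\epsilon_1\le30p/\Lambda<p/4$. A final network that underfits $\mathcal P$ therefore has error at least $cp$. When $\lambda\ge p$, the condition $\delta\le p\lambda/\Lambda^{10}$ is automatic. Also $p/\sqrt\delta\ge1$. The three cases now follow from Theorems 4, 5 and 6. ∎

**Proof of Corollary 8.** We have $\delta(t)\le d^{-1/7}=o(\epsilon^2)$. Apply Lemma 15 at level $\epsilon/2$, with $\eta=1$ and $t_0=0$. Since $\hat L\le2\bar L$, the run stops with $\tau_t\le C\Lambda^2d/\epsilon\le d^{4/3}$. At that step,
$$\sum_{s<t}\eta(s)\delta(s)\le C\Lambda^2d\epsilon\le pd/\Lambda^6 .$$
Theorem 6 applies. As $\hat L\le\epsilon<p/4$, the error is at least $cp$. ∎
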